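\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,booktabs,natbib,algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\PReg}{\overline{\mathrm{Reg}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ws}{w^{\star}}
\newcommand{\UpTree}{\textsc{UpTree}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Adversarial Uplifting Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

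\begin{document}
\maketitle

\begin{abstract}
In an uplifting bandit, the reward is the sum of $m$ observed payoffs, and each of $K$ actions influences at most $L$ of them. Existing regret bounds that replace $m$ by $L$ require stationary payoffs and exact sparsity. We remove both requirements. We give a polynomial-time algorithm that knows neither the baseline nor the affected variables, and whose regret against an adaptive adversary is $\widetilde O(L\sqrt{KT}+\cE)$ with high probability. Here $\cE$ is the total violation of sparsity, which is also unknown. The same algorithm has regret $\widetilde O(\sum_a L^2/\Delta^a+\cE)$ when the best action leads by gaps $\Delta^a$, however the baseline moves. We give a lower bound that matches the worst-case rate up to logarithms. We also show that the result is specific to competing with fixed actions: against $K$ experts, not knowing the affected variables costs a factor of $\sqrt K$, up to logarithms.
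\end{abstract}

\section{Introduction}

Bandit algorithms are often used to choose a small intervention in a large system. The total reward then fluctuates on the scale of the system, whereas the actions differ on the scale of the intervention. The \emph{uplifting bandit} model of \citet{HKK22} describes this situation. The learner sees $m$ payoffs and collects their sum, and each action moves at most $L\ll m$ payoffs away from a common baseline. For stationary payoffs, \citet{HKK22} showed that the regret scales with $L$ instead of $m$, even if the baseline and the affected variables are unknown.

Their algorithms locate the affected variables by comparing empirical means gathered at different times. This relies on three properties that a large system seldom has.

\begin{enumerate}[label=\textbf{(\alph*)},wide=0pt]
\item \textbf{Stable Baseline.} Demand for a product follows seasons and competitors. A change in its sales therefore need not come from the discount being tested.
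\item \textbf{Stable Uplifts.} A campaign may reach a fixed group of customers, but its effect on them can fade or change sign, possibly in response to earlier campaigns.
\item \textbf{Exact Sparsity.} Promoting a few items has a slight effect on many others.
\end{enumerate}

Accordingly, \citet{HKK22} asked whether the structure can be used in adversarial bandits, and whether an algorithm can adapt to an unknown amount of misspecification. It is not obvious that it can. The adversary may move all $m$ variables in every round, so that unaffected variables look as active as affected ones, and the learner never sees two actions in the same round.

\paragraph{Our Contributions.}
We answer both questions with a single algorithm, \UpTree, which is given $L$ but neither the baseline nor the affected variables. Our main result (Theorem~\ref{thm:main}) holds for arbitrary bounded payoffs chosen by an adaptive adversary. It implies a regret of $\widetilde O(L\sqrt{KT}+\cE)$, where $\cE$ measures the distance from exact sparsity. Unless $\cE$ is so large that the structure is best ignored, this is optimal up to logarithms even for a learner who is told the affected variables (Proposition~\ref{prop:lower}). The theorem also implies logarithmic regret whenever one action leads by fixed gaps. This recovers the stationary rate of \citet{HKK22}, up to logarithms, without stationarity. Table~\ref{tab:summary} compares the bounds.

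\UpTree{} makes no attempt to identify the affected variables. It rests on two ideas.
\begin{itemize}[leftmargin=*]
\item Competing online learners decide which variables are counted when two actions are compared. The comparison is unbiased if \emph{either} of the two learners involved is right. This lets us bound the bias by their regrets.
\item The comparisons are arranged in a binary tree. A comparison among $k$ actions then has to learn only $k$ sets of affected variables. Without the tree, the first idea gives $LK\sqrt T$.
\end{itemize}
The second step uses the fact that the learner competes with a fixed action. Against $K$ experts, we prove that the optimal rate is $\widetilde\Theta(LK\sqrt T)$, although $\widetilde O(L\sqrt{KT})$ is possible with known affected variables (Theorem~\ref{thm:experts}).

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
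\toprule
Algorithm & Tsallis-INF on rewards & \citet{HKK22} & \UpTree\\
\midrule
Stationary payoffs & $Km^2/\Delta$ & $KL^2/\Delta$ & $KL^2/\Delta$\\
Adversarial baseline, gap $\Delta$ & $Km^2/\Delta$ & -- & $KL^2/\Delta$\\
Adversarial baseline and uplifts & $m\sqrt{KT}$ & -- & $L\sqrt{KT}$\\
Adversarial and misspecified & $m\sqrt{KT}$ & -- & $L\sqrt{KT}+\cE$\\
\bottomrule
\end{tabular}
\caption{Regret with unknown baseline and unknown affected variables, omitting constants and logarithms. A dash means that no guarantee is given. Tsallis-INF is analyzed by \citet{ZS21}. The last column is attained by one algorithm with one tuning.}
\label{tab:summary}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:model} defines the model. Section~\ref{sec:known} treats known affected variables, and Section~\ref{sec:lower} gives lower bounds. The main result is in Section~\ref{sec:unknown}, and expert advice is considered in Section~\ref{sec:context}. Earlier work, including the sources of our tools, is discussed in Section~\ref{sec:related}. All proofs are in the appendices.

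\section{Problem Description}
\label{sec:model}

There are $K\ge2$ actions $\cA=\{1,\dots,K\}$, $m$ variables, and $T\ge K$ rounds. In round $t$, the environment looks at the whole past and chooses a distribution on $[0,1]^m$ for each action $a$. Its mean is denoted by $\mu_t^a$. The learner then draws an action $a_t$, observes a payoff vector $y_t$ from the corresponding distribution, and earns $\sum_i y_t(i)$. The expected reward of $a$ is $r_t^a=\sum_i\mu_t^a(i)$. The coordinates of $y_t$ may be arbitrarily dependent. Point masses give the usual adversarial setting, and distributions that never change give the stationary one.

\paragraph{Affected Variables and Misspecification.}
Let $1\le L\le m$. Before the game, fix any sets $\cV^a\subseteq\{1,\dots,m\}$ with $|\cV^a|\le L$. We call them the affected variables. The \emph{misspecification} of the environment with respect to these sets is
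\[
\cE=\sum_{t=1}^T\varepsilon_t,
\qquad
\varepsilon_t=\max_{a,b\in\cA}\ \sum_{i\notin\cV^a\cup\cV^b}|\mu_t^a(i)-\mu_t^b(i)|.
\]
If in every round there is a baseline $\mu_t^0$ with which each $\mu_t^a$ agrees outside $\cV^a$, then $\cE=0$. In general,
\begin{equation}
\label{eq:range}
|r_t^a-r_t^b|\le 2L+\varepsilon_t .
\end{equation}
We impose no condition on $\cE$. Our main algorithm does not use the sets $\cV^a$, so its guarantee holds for each choice of them. For an oblivious environment, one may take the sets that minimize $\cE$.

\paragraph{Regret.}
The regret and the pseudo-regret are
\[
\Reg_T=\max_{a\in\cA}\sum_{t=1}^T(r_t^a-r_t^{a_t}),
\qquad
\PReg_T=\max_{a\in\cA}\E\sum_{t=1}^T(r_t^a-r_t^{a_t}).
\]
We write $N^a$ for the number of rounds in which $a$ is taken.

\paragraph{Masks.}
A \emph{mask} is a vector $w\in[0,1]^m$ with $\|w\|_1\le2L$. The \emph{true mask} $\ws(a,b)$ of two actions is the indicator vector of $\cV^a\cup\cV^b$. With $\circ$ denoting the coordinatewise product, the \emph{join} of two masks is
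\[
w\vee u=w+u-w\circ u .
\]
It lies in $[0,1]^m$, has $\ell_1$ norm at most $4L$, and is affine in each argument. It equals $1$ wherever one of its arguments does. Hence, for \emph{every} mask $u$,
\begin{equation}
\label{eq:join}
\bigl|\ip{\ws(a,b)\vee u}{\mu_t^a-\mu_t^b}-(r_t^a-r_t^b)\bigr|\le\varepsilon_t .
\end{equation}

We let $\E_t$ be the expectation given the past and the environment's choice in round $t$. Quantities determined by this information are called predictable. The symbol $\lesssim$ hides only universal constants.

\section{Case of Known Affected Variables}
\label{sec:known}

When the sets $\cV^a$ are known, randomization removes the baseline. Draw $a_t$ from a distribution $p_t$. Independently draw a \emph{ghost} action $b_t\sim p_t$, which is not played. For a predictable symmetric function $M$ from pairs of actions to $\mathbb R^m$, summing over the values of $(a_t,b_t)$ gives
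\begin{equation}
\label{eq:pair}
\E_t\left[\frac{\one\{a_t=a\}-\one\{b_t=a\}}{p_t(a)}\,\ip{M(a_t,b_t)}{y_t}\right]
=\sum_{b\ne a}p_t(b)\ip{M(a,b)}{\mu_t^a-\mu_t^b}.
\end{equation}
For $M=\ws$, the right side is within $\varepsilon_t$ of the advantage $r_t^a-\ip{p_t}{r_t}$, and the estimate on the left involves at most $2L$ payoffs.

\begin{proposition}
\label{prop:known}
If the sets $\cV^a$ are known, exponential weights with these estimates and uniform exploration achieves $\PReg_T\lesssim L\sqrt{KT\log K}+\E[\cE]$.
\end{proposition}

This is a special case of Theorem~\ref{thm:experts}(i). The difficulty of the general problem lies in finding a substitute for $\ws$.

\section{Lower Bounds}
\label{sec:lower}

The following benchmark is obtained by embedding ordinary bandits in our model.

\begin{proposition}
\label{prop:lower}
For every $E\ge0$ and every algorithm, even one that knows the sets $\cV^a$, there are sets $\cV^a$ and a stationary environment with $\cE\le E$ such that
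\[
\PReg_T\ge\tfrac1{40}\min\bigl\{L\sqrt{KT}+E,\ m\sqrt{KT}\bigr\}.
\]
\end{proposition}

The rate $m\sqrt{KT}$ is attained by running a standard algorithm on the rewards. Our target is therefore $L\sqrt{KT}+\cE$.

\section{Case of Unknown Affected Variables}
\label{sec:unknown}

From now on the learner knows only $K$, $m$, $T$ and $L$. The algorithms have one further parameter $\Lambda\ge\log(emK^2)$.

\subsection{Learning Masks Online}

We first solve a full-information problem on a subset $v\subseteq\cA$. In each step, a \emph{mask learner} receives an unordered pair $\{a,b\}\subseteq v$ of distinct actions and outputs a mask $w$. It then receives a weight $c>0$ and a direction $\ell\in[-1,1]^m$, and loses $c\ip{\ell}{w}$. It competes with $\ws(a,b)$.

There are exponentially many candidates for $\ws$, but they have a convenient matrix representation. Let
\[
Q_{ab}=\mathbf e_a\mathbf e_a^\top+\mathbf e_b\mathbf e_b^\top-\tfrac12(\mathbf e_a\mathbf e_b^\top+\mathbf e_b\mathbf e_a^\top).
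\]
Its nonzero eigenvalues are $1/2$ and $3/2$, and for every $I\subseteq v$,
\begin{equation}
\label{eq:Q}
\one_I^\top Q_{ab}\one_I=\one\{a\in I\text{ or }b\in I\}.
\end{equation}
Thus each coordinate of $\ws(a,b)$ is linear in a positive semidefinite matrix, and the traces of these $m$ matrices add up to at most $L|v|$. We learn them by matrix multiplicative weights.

The weights $c$ will be importance weights of unknown size, so we set the learning rates with \emph{counters}. A counter stores a number $S$, initially $S_0$. When fed $c\ge0$, it returns the \emph{charge}
\[
d=\varphi_S(c):=c\min\{1,c/S\}
\]
and then increases $S$ by $d/\Lambda$. We take $S_0=1$ everywhere except in Appendix~\ref{apx:context}. Algorithm~\ref{alg:mask} keeps one counter per action, which is what produces a sum over individual gaps in the final bound.

\begin{algorithm}[t]
\caption{Mask learner on $v\subseteq\cA$}
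\label{alg:mask}
\begin{algorithmic}[1]
\STATE {\bfseries Initialization:} A counter $S(a)$ for each $a\in v$; matrices $\Theta_{j,i}=0\in\mathbb R^{v\times v}$ for $j\in\mathbb Z$ and $i\le m$
\FOR{each queried pair $\{a,b\}$}
\STATE Set $S\gets\min\{S(a),S(b)\}$, level $j\gets\lfloor\log_2S\rfloor$, and rate $\beta_j\gets2^{-j}/32$
\STATE For $i\le m$, set $x(i)\gets\tr(\exp(\Theta_{j,i})Q_{ab})/(mK)$ and $\bar x(i)\gets\min\{1,x(i)\}$
\STATE Output $w\gets\bar x\cdot\min\{1,2L/\|\bar x\|_1\}$, and receive weight $c$ and direction $\ell$
\STATE For $i\le m$, set $f(i)\gets\one\{x(i)>1\text{ or }\|\bar x\|_1>2L\}$
\STATE If $c\le S$, set $\Theta_{j,i}\gets\Theta_{j,i}-\beta_jc\,(\ell(i)+2f(i))\,Q_{ab}$ for $i\le m$
\STATE Feed $c$ to the smaller of the two counters (either one if tied) and return its charge $d$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:mask}
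For every sequence of pairs, weights and directions, Algorithm~\ref{alg:mask} satisfies
\[
\sum_tc_t\ip{\ell_t}{w_t-\ws(a_t,b_t)}\le64L\Lambda|v|S_0+68L\sum_td_t .
\]
\end{proposition}

The bound is deterministic, and its right side is observable. We use both facts below.

\subsection{The \UpTree{} Algorithm}

Place the actions at the leaves of a binary tree of depth $H=\lceil\log_2K\rceil$ in which each internal node has two children. We identify a node with the set of actions below it. The letter $v$ always ranges over internal nodes and $D$ over non-root nodes. The sibling of $D$ is $D'$. Let $r_t(D)$ be the average of $r_t^a$ under $p_t(\cdot\mid D)$. The advantage of an action telescopes along its path:
\begin{equation}
\label{eq:telescope}
r_t^a-\ip{p_t}{r_t}=\sum_{D\ni a}\bigl(r_t(D)-r_t(D\cup D')\bigr).
\end{equation}

Each term compares two siblings. To estimate it, every internal node $v$ runs three mask learners on $v$. Each child $D$ has an \emph{advocate}, with output $u^D$, and the node has a \emph{referee}, with output $w$. The term of $D$ is estimated with the join $w\vee u^D$.
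\begin{itemize}[leftmargin=*]
\item The advocate tries to make the estimate for $D$ large. It could have played $\ws$. So by \eqref{eq:join}, $D$ is undervalued by at most the advocate's regret, apart from noise and misspecification.
\item The referee tries to make the $p_t$-weighted sum of the two estimates small. It could also have played $\ws$, and the true weighted sum is zero. So the referee's regret limits how much the two advocates can jointly exaggerate.
\end{itemize}
These two one-sided guarantees suffice for a regret bound. No individual estimate has to be accurate.

The advocate of a rarely played node faces large importance weights and may have large regret. We refund its charges to that node as a bonus. The refund costs little, because the learner pays for it only in proportion to $p_t(D)$. A second bonus $h_t(a)$ covers sampling error. The resulting gains $g_t$ are passed to follow-the-regularized-leader on the set $\cP$ of distributions with all entries at least $1/(KT)$:
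\begin{equation}
\label{eq:ftrl}
p_t=\argmax_{p\in\cP}\ \sum_{t'<t}\ip{g_{t'}}{p}+\sum_a\gamma_t(a)\log p(a),
\qquad
\gamma_t(a)=84L\sqrt{64+\frac{\sum_{t'<t}\xi_{t'}(a)^2}{\log T}} .
\end{equation}
Algorithm~\ref{alg:tree} defines $g_t$ and $\xi_t$. A round requires $O(mH)$ matrix exponentials of size at most $K$ and one separable concave maximization, so it takes polynomial time.

\begin{algorithm}[t]
\caption{\UpTree}
\label{alg:tree}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Sparsity level $L$, horizon $T$, parameter $\Lambda$
\STATE {\bfseries Initialization:} A referee and two advocates at each $v$; one additional counter for each action
\FOR{$t=1,\dots,T$}
\STATE Compute $p_t$ by \eqref{eq:ftrl}, take $a_t\sim p_t$, and observe $y_t$
\FOR{each $v\ni a_t$, with $C$ the child of $v$ that contains $a_t$}
\STATE Draw a ghost $b_t^v\sim p_t(\cdot\mid C')$ and set $z_t^v\gets p_t(C')/p_t(v)$
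\STATE Query the three learners of $v$ at $\{a_t,b_t^v\}$ to get $w_t^v$, $u_t^C$, $u_t^{C'}$
\STATE Set the signs $s_t^C\gets1$ and $s_t^{C'}\gets-1$
\FOR{$D\in\{C,C'\}$}
\STATE Set $c_t^D\gets z_t^v/p_t(D)$ and $\alpha_t^D\gets s_t^Dc_t^D\ip{w_t^v\vee u_t^D}{y_t}$
\STATE Give the advocate of $D$ weight $c_t^D$ and direction $-s_t^D(\one-w_t^v)\circ y_t$; get charge $d_t^D$
\ENDFOR
\STATE Give the referee weight $z_t^v$ and direction $(u_t^{C'}-u_t^C)\circ y_t$; get charge $\bar d_t^v$
\ENDFOR
\STATE For $v\not\ni a_t$ and its children $D$, set $z_t^v=\bar d_t^v=s_t^D=c_t^D=\alpha_t^D=d_t^D=0$
\FOR{$a\in\cA$}
\STATE Feed $\kappa_t(a)\gets\sum_{D\ni a}c_t^D+\sqrt{5(1/p_t(a)-1)}$ to the additional counter of $a$; get charge $h_t(a)$
\STATE Set $g_t(a)\gets\sum_{D\ni a}(\alpha_t^D+68Ld_t^D)+12Lh_t(a)$ and $\xi_t(a)\gets p_t(a)\kappa_t(a)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

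\subsection{Regret Bounds}

\begin{theorem}
\label{thm:main}
Let $\Lambda\ge\log(emK^2)$ and $G=LH\sqrt{\Lambda\log T}$. For every environment, all sets $\cV^a$ of size at most $L$, and every action $a^\circ$, \UpTree{} has the following guarantees.
\begin{enumerate}[(i)]
\item The pseudo-regret satisfies
\[
\PReg_T\lesssim G\sum_{a\ne a^\circ}\sqrt{\E[N^a]}+LK(H\Lambda+\log T)+H\,\E[\cE].
\]
\item If $\delta\in(0,1)$ and $\Lambda\ge\log(4mK^2T/\delta)$, then with probability at least $1-\delta$,
\[
\Reg_T\lesssim G\sum_{a\ne a^\circ}\sqrt{N^a+\Lambda}+H\cE .
\]
\end{enumerate}
\end{theorem}

The role of the tree can be read from the proof. Up to logarithms and lower-order terms, node $v$ costs at most $L(|v|\sum_tp_t(v))^{1/2}$. The nodes at a given depth are disjoint, so by Cauchy--Schwarz they cost $L\sqrt{KT}$ together. The first consequence of the theorem matches Proposition~\ref{prop:lower}.

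\begin{corollary}[Worst case]
\label{cor:adv}
With $\Lambda=\log(emK^2)$,
\[
\PReg_T\lesssim\log K\,\Bigl(L\sqrt{KT\log(mK)\log T}+\E[\cE]\Bigr).
\]
With $\Lambda=\log(4mK^2T/\delta)$, we have $\Reg_T\lesssim G\sqrt{KT}+H\cE$ with probability at least $1-\delta$.
\end{corollary}

For the second consequence, fix an action $a^\circ$ and numbers $\Delta^a>0$ for $a\ne a^\circ$. Define
\[
\Gamma=\sum_{a\ne a^\circ}\frac1{\Delta^a},
\qquad
\cC=\sum_{t=1}^T\max_{a\ne a^\circ}\bigl(\Delta^a-(r_t^{a^\circ}-r_t^a)\bigr)_+ .
\]
The corruption $\cC$ vanishes if $a^\circ$ beats each $a$ by at least $\Delta^a$ in every round.

\begin{corollary}[Gaps]
\label{cor:gap}
For any $\Lambda\ge\log(emK^2)$,
\[
\PReg_T\lesssim G^2\Gamma+G\sqrt{\Gamma\,\E[\cC]}+LK(H\Lambda+\log T)+H\,\E[\cE].
\]
On the event of Theorem~\ref{thm:main}(ii), $\Reg_T\lesssim G^2\Gamma+G\sqrt{\Gamma\cC}+GK\sqrt\Lambda+H\cE$. In particular, if $\cC=\cE=0$ and $\Lambda=\log(emK^2)$, then
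\[
\PReg_T\lesssim\log^2(K)\log(mK)\sum_{a\ne a^\circ}\frac{L^2\log T}{\Delta^a}.
\]
\end{corollary}

The gap condition concerns only total rewards. The baseline and the individual uplifts remain under the adversary's control.

\section{Contextual Extensions}
\label{sec:context}

Suppose that at the start of round $t$, each of $n\ge2$ experts recommends an action $\pi_t(k)$, for instance by applying a policy to a context. The sets $\cV^a$ stay fixed. The pseudo-regret is now $\PReg_T=\max_k\E\sum_t(r_t^{\pi_t(k)}-r_t^{a_t})$.

In ordinary bandits, $K$ arbitrary experts are no harder than $K$ fixed actions, up to a logarithm. This remains true for uplifting bandits when the affected variables are known. It fails when they are not.

\begin{theorem}
\label{thm:experts}
The following hold for uplifting bandits with $n$ experts.
\begin{enumerate}[(i)]
\item If the sets $\cV^a$ are known, some algorithm has $\PReg_T\lesssim L\sqrt{KT\log n}+\E[\cE]$.
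\item If they are unknown, some algorithm has $\PReg_T\lesssim L\sqrt{KT\,(K\log(mK)+\log n)}+\E[\cE]$.
\item Let $n=K\ge10$, $T\ge K^2$ and $m\ge16KL$. For every algorithm that is not given the sets $\cV^a$, there are such sets, experts, and an adaptive environment with $\cE=0$ for which $\PReg_T\ge LK\sqrt T/26$.
\end{enumerate}
\end{theorem}

In the lower bound, the best expert spreads its gain over the affected variables of all $K$ actions, and no single variable reveals it. Consequently, no argument that applies to arbitrary experts could prove Corollary~\ref{cor:adv}.

\section{Related Work}
\label{sec:related}

The closest work is \citet{HKK22}. For stationary, exactly sparse problems with sub-Gaussian noise, their Theorem~2 gives a leading regret term of order $\sum_aL^2\log(KmT/\delta)/\Delta^a$ with unknown baseline and affected variables. We take from them the observation that two actions differ on at most $2L$ variables. In their setting their bound has fewer logarithms than ours, and it allows unbounded noise and several optimal actions. We know of no earlier guarantee scaling with $L$ for non-stationary payoffs and unknown affected variables.

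\paragraph{Changing Baselines.}
\citet{GTMK17} and \citet{KWS18} use randomization to cancel an adversarial shift shared by all actions, and \eqref{eq:pair} is an estimator of this kind. \citet{ZKA26} study best arm identification under such shifts. These works observe a scalar reward, and their bounds scale with the range of the shift, which is $m$ here.

\paragraph{Causal Bandits and Interference.}
\citet{DLOS26} obtain best-of-both-worlds guarantees when the law of an observed mediator is known for each action. \citet{AAMW24} and \citet{WBBR26} allow an unknown sparse interference structure, with stationary outcomes. In our problem the structure is unknown and the outcomes are adversarial at the same time.

\paragraph{Online Learning Tools.}
Several of our components are adapted from earlier work.
\begin{itemize}[leftmargin=*]
\item Matrix multiplicative weights is due to \citet{TRW05}, among others. Using it to predict a function of pairs follows the treatment of online max-cut by \citet{HKS12}.
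\item The penalty $f$ is a version of the constraint reduction of \citet{CO18}. The counters resemble AdaHedge \citep{REGK14}, and skipping large weights is related to the clipping of \citet{Cut19}.
\item Compensating a rarely used subroutine for its importance-weighted regret is the principle of corralling \citep{ALNS17}. Our bonuses and their accounting are close to those of \citet{FGMZ20} and \citet{DWZ23}. The bonus $h_t$ plays the role of the one in Exp3.P \citep{ACFS02}.
\item The log-barrier with per-action rates and the self-bounding step come from \citet{WL18}, \citet{Ito21} and \citet{ZS21}.
\item Property \eqref{eq:join} is a form of double robustness. \citet{CT24} use double robustness for minimax model selection in offline estimation.
\end{itemize}
To our knowledge, the game between advocates and referees and its arrangement in a tree are new.

\section{Concluding Remarks}

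Sparse effects can be exploited without stationarity, without exact sparsity, and without knowing where the effects lie. Up to logarithms, the regret is that of an ordinary bandit with rewards of size $L$. We have not determined whether the factors $\log K$ from the tree are necessary, and the logarithmic bound needs a unique best action. The separation in Theorem~\ref{thm:experts} uses an adaptive environment. We do not know whether it persists for oblivious ones.

\appendix

\section{Proofs for Upper Bound Results}

The proof of Theorem~\ref{thm:main} has four steps.
\begin{enumerate}
\item We prove two concentration bounds and an inequality for counters (Appendix~\ref{apx:conc}).
\item We bound the regret of a mask learner (Appendix~\ref{apx:mask}).
\item We compute the moments of the estimates, and prove a deterministic inequality for the estimates that the true masks would give (Appendices~\ref{apx:moments} and~\ref{apx:path}).
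\item We pass from these estimates to the regret (Appendix~\ref{apx:main}).
\end{enumerate}

\subsection{Concentration Bounds and Counters}
\label{apx:conc}

The function $\varphi_S(c)=\min\{c,c^2/S\}$ is nonincreasing in $S$. It is nondecreasing and superadditive in $c\ge0$, because $\varphi_S(c)/c$ is nondecreasing.

\begin{lemma}
\label{lem:conc}
Let $X_t,R_t$ be bounded and adapted, and let $\sigma_t\ge0$ be predictable. Assume that $|X_t|\le BR_t$ for a constant $B>0$ and that $\E_tR_t^2\le\sigma_t^2$. With probability at least $1-4Te^{-\Lambda}$, for all $S\in[1,T^6]$,
\[
\sum_{t=1}^T(\E_tX_t-X_t)\le B\Bigl(2\Lambda S+\sum_{t=1}^T\varphi_S(R_t+\sigma_t)\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\psi(x)=\min\{|x|,x^2\}$. For all real $x$ we have $e^{x-\psi(x)}\le1+x+\psi(x)$. For $|x|\le1$ this follows from $e^x\le1+x+x^2$. For $|x|>1$ the left side is at most $1$ and the right side is at least $1$. Hence, for $\lambda>0$,
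\[
\E_t\exp\bigl(\lambda(\E_tX_t-X_t)-\psi(\lambda X_t)-\E_t\psi(\lambda X_t)\bigr)\le1 .
\]
Take $\lambda=1/(B2^j)$. Then $\psi(\lambda X_t)/\lambda\le B\varphi_{2^j}(R_t)$, and
\[
\E_t\varphi_{2^j}(R_t)\le\min\{\E_tR_t,\ 2^{-j}\E_tR_t^2\}\le\varphi_{2^j}(\sigma_t).
\]
By Markov's inequality and superadditivity, with probability at least $1-e^{-\Lambda}$,
\[
\sum_t(\E_tX_t-X_t)\le B\Bigl(2^j\Lambda+\sum_t\varphi_{2^j}(R_t+\sigma_t)\Bigr).
\]
Take a union bound over $0\le j\le\lceil6\log_2T\rceil$, which is at most $4T$ values. Given $S$, use the $j$ with $S\le2^j<2S$.
\end{proof}

\begin{lemma}
\label{lem:chernoff}
Let $\zeta_t\in[0,1]$ be adapted. Each of the inequalities $\sum_t\zeta_t\le2\sum_t\E_t\zeta_t+\Lambda$ and $\sum_t\E_t\zeta_t\le2\sum_t\zeta_t+2\Lambda$ fails with probability at most $e^{-\Lambda}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Thus $\E_t\exp(\zeta_t-2\E_t\zeta_t)\le1$ and $\E_t\exp(\frac12\E_t\zeta_t-\zeta_t)\le1$. Apply Markov's inequality to the products over $t$.
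\end{proof}

\begin{lemma}
\label{lem:counter}
Suppose that a counter with $S_0=1$ is fed at most $T$ numbers $c_t\le5T^2$ and returns charges $d_t$. Its final value is $1+\sum_td_t/\Lambda\le T^6$, and for all $\theta_t\ge0$,
\[
\sum_t\theta_td_t\le\sqrt{12\Lambda\log T\sum_t(\theta_tc_t)^2}.
\]
\end{lemma}

\begin{proof}
Since $d_t\le c_t$ and $\Lambda\ge1$, the final value is at most $1+5T^3\le T^6$. Let $S_t$ be the value before step $t$, and let $x_t=\min\{1,c_t/S_t\}$. Then $d_t=c_tx_t\ge S_tx_t^2$, so
\[
\log(S_{t+1}/S_t)\ge\log(1+x_t^2/\Lambda)\ge x_t^2/(2\Lambda).
\]
Thus $\sum_tx_t^2\le12\Lambda\log T$. Apply Cauchy--Schwarz to $\sum_t(\theta_tc_t)x_t$.
\end{proof}

\subsection{Learning Masks: Proof of Proposition~\ref{prop:mask}}
\label{apx:mask}

In a step with $c>S$ we have $d=c$, so $c\ip{\ell}{w-\ws}\le4Ld$. Call the other steps \emph{active}. Fix a level $j$ that has an active step. Write $\beta=\beta_j$ and $\Theta_i=\Theta_{j,i}$, and define the potential
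\[
\Phi=\frac1{mK}\sum_{i=1}^m\tr\exp(\Theta_i).
\]
Initially $\Phi=|v|/K\le1$, and $\Phi$ changes only in active steps of level $j$. Consider one such step. Since $c\le S<2^{j+1}$,
\begin{equation}
\label{eq:rate}
\beta c\le1/16,\qquad\beta c^2\le d/16 .
\end{equation}

\paragraph{Effect of the Projection.}
We have $x\ge w\ge0$ coordinatewise. Let $\omega=\|x-w\|_1=\|x\|_1-\|w\|_1$. We claim that $\ip{f}{x-\ws}\ge\omega$. If $\|\bar x\|_1>2L$, then $f=\one$ and $\|w\|_1=2L\ge\|\ws\|_1$, which gives the claim. Otherwise $w=\bar x$, and $\ip{f}{x-\ws}\ge\sum_i(x(i)-1)_+=\omega$. With $\tilde\ell=\ell+2f$, it follows that
\begin{equation}
\label{eq:proj}
\ip{\ell}{w-\ws}\le\ip{\ell}{x-\ws}+\omega\le\ip{\tilde\ell}{x-\ws}-\omega .
\end{equation}

\paragraph{Change of the Potential.}
The increment $B_i=-\beta c\tilde\ell(i)Q_{ab}$ has operator norm at most $1$, by \eqref{eq:rate} and $|\tilde\ell(i)|\le3$. Hence
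\[
\exp(B_i)\preceq \mathrm{Id}+B_i+B_i^2\preceq \mathrm{Id}+B_i+\tfrac{27}2\beta^2c^2Q_{ab}.
\]
The Golden--Thompson inequality states that $\tr\exp(\Theta+B)\le\tr(\exp(\Theta)\exp(B))$ for symmetric matrices. So the new potential $\Phi'$ satisfies
\[
\frac{\Phi'-\Phi}{\beta}\le-c\ip{\tilde\ell}{x}+\tfrac{27}2\beta c^2\|x\|_1\le-c\ip{\tilde\ell}{x}+2Ld+c\,\omega .
\]
The last step uses $\|x\|_1\le2L+\omega$ and \eqref{eq:rate}. Together with \eqref{eq:proj}, this gives
\begin{equation}
\label{eq:onestep}
c\ip{\ell}{w-\ws}\le\frac{\Phi-\Phi'}{\beta}+2Ld-c\ip{\tilde\ell}{\ws}.
\end{equation}

\paragraph{The Comparator.}
Let $\cA_j$ be the set of actions that appear in active steps of level $j$, and let $I_i=\{a\in\cA_j:i\in\cV^a\}$. Then $\sum_i|I_i|\le L|\cA_j|$. By \eqref{eq:Q}, the sum of $-c\ip{\tilde\ell}{\ws}$ over these steps equals $\beta^{-1}\sum_i\one_{I_i}^\top\Theta_i\one_{I_i}$, where $\Theta_i$ now denotes the final matrix.

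Suppose that $k=|I_i|\ge1$, and let $\theta$ be the largest eigenvalue of $\Theta_i$. The inequality $\theta-\log(kmK)\le e^\theta/(kmK)$ gives
\[
\one_{I_i}^\top\Theta_i\one_{I_i}\le k\theta\le|I_i|\log(mK^2)+\frac{\tr\exp(\Theta_i)}{mK}.
\]
The resulting bound is also true when $I_i$ is empty. Now sum \eqref{eq:onestep} over the active steps of level $j$. The final potential cancels, and we obtain
\[
\sum c\ip{\ell}{w-\ws}\le\frac{1+L|\cA_j|\log(mK^2)}{\beta}+2L\sum d\le32L\Lambda\,2^j|\cA_j|+2L\sum d .
\]

\paragraph{Conclusion.}
If $a\in\cA_j$, the final value of $S(a)$ is at least $2^j$. Therefore
\[
\sum_j2^j|\cA_j|\le2\sum_{a\in v}S(a)=2|v|S_0+\frac2\Lambda\sum_td_t .
\]
Adding all levels and the inactive steps gives the bound $64L\Lambda|v|S_0+(64+4)L\sum_td_t$. \qed

\subsection{Moments of the Estimates}
\label{apx:moments}

Throughout, terms attached to a node $v\not\ni a_t$ or to its children are zero. Let
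\[
\nu_t(a)=p_t(a)(1-p_t(a)),\qquad
R_t(a)=\sum_{D\ni a}c_t^D,\qquad
\zeta_t^v(b)=(z_t^v)^2\,\one\{b\in\{a_t,b_t^v\}\}.
\]

\begin{lemma}
\label{lem:moments}
For all $a\in\cA$, we have $\E_tR_t(a)^2\le5(1/p_t(a)-1)$, $\xi_t(a)\le4$, and $\E_t\xi_t(a)^2\le20\nu_t(a)$. For all $b\in v$, we have $\E_t\zeta_t^v(b)\le\nu_t(b)$.
\end{lemma}

\begin{proof}
Write $p=p_t$, and let $D$ be a child of $v$. If $a_t\in D$, then $c_t^D=1/p(D)-1/p(v)$. If $a_t\in D'$, then $c_t^D=1/p(v)$. By telescoping, $R_t(a)=1/p(a)-1$ when $a_t=a$. Otherwise there is exactly one $D\ni a$ with $a_t\in D'$, and $R_t(a)=2/p(D\cup D')-1$. Thus $p(a)R_t(a)\le2$ and
\begin{align*}
\E_tR_t(a)^2
&\le\frac{(1-p(a))^2}{p(a)}+\sum_{D\ni a}\frac{4p(D')}{p(D\cup D')^2}\\
&\le\frac1{p(a)}-1+4\sum_{D\ni a}\Bigl(\frac1{p(D)}-\frac1{p(D\cup D')}\Bigr)
=5\Bigl(\frac1{p(a)}-1\Bigr).
\end{align*}
The bounds on $\xi_t(a)=p(a)R_t(a)+\sqrt{5\nu_t(a)}$ follow. Finally, let $D$ be the child of $v$ that contains $b$. The action $b$ may be the played action or the ghost, so
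\[
\E_t\zeta_t^v(b)=p(b)\frac{p(D')^2}{p(v)^2}+p(D')\frac{p(b)}{p(D)}\frac{p(D)^2}{p(v)^2}=p(b)\Bigl(1-\frac{p(D)}{p(v)}\Bigr)\le\nu_t(b).\qedhere
\]
\end{proof}

Since $p_t(a)\ge1/T^2$, we have $\kappa_t(a)\le4T^2$, $c_t^D\le T^2$ and $z_t^v\le1$. Lemma~\ref{lem:counter} therefore applies to every counter in \UpTree.

We next define the estimates obtained when the advocates, or the referees, are replaced by the true masks. Write $w_t^{\star v}=\ws(a_t,b_t^v)$. With $v$ the parent of $D$ in each term, let
\[
X_t(a)=\sum_{D\ni a}s_t^Dc_t^D\ip{w_t^v\vee w_t^{\star v}}{y_t},
\qquad
Y_t=\sum_Ds_t^Dz_t^v\ip{w_t^{\star v}\vee u_t^D}{y_t}.
\]

\begin{lemma}
\label{lem:bias}
We have $\E_tX_t(a)\ge r_t^a-\ip{p_t}{r_t}-H\varepsilon_t$ and $\E_tY_t\le H\varepsilon_t$.
\end{lemma}

\begin{proof}
Write $p=p_t$. Let $D$ be a child of $v$, and let $a'\in D$ and $b\in D'$. The event $(a_t,b_t^v)=(a',b)$ has probability $p(a')p(b)/p(D')$, and on it $s_t^Dz_t^v=p(D')/p(v)$. The event $(a_t,b_t^v)=(b,a')$ has probability $p(a')p(b)/p(D)$, and on it $s_t^Dz_t^v=-p(D)/p(v)$. Given $a_t$, the ghost is independent of $y_t$. So for predictable symmetric $M$,
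\[
\E_t\bigl[s_t^Dz_t^v\ip{M(a_t,b_t^v)}{y_t}\bigr]=\frac1{p(v)}\sum_{a'\in D,\,b\in D'}p(a')p(b)\ip{M(a',b)}{\mu_t^{a'}-\mu_t^b}.
\]
The output of a mask learner depends only on its state before round $t$ and on the unordered pair. We may therefore take for $M$ the join of $\ws$ with the output of any learner at $v$. By \eqref{eq:join}, the right side is then within $\varepsilon_tp(D)p(D')/p(v)\le\varepsilon_tp(D)$ of
\[
\frac{p(D)p(D')}{p(v)}\bigl(r_t(D)-r_t(D')\bigr)=p(D)\bigl(r_t(D)-r_t(v)\bigr).
\]
Dividing by $p(D)$, summing over $D\ni a$, and using \eqref{eq:telescope} proves the first claim. For the second, the main terms of two siblings cancel, and $\sum_Dp(D)\le H$.
\end{proof}

\subsection{A Deterministic Inequality}
\label{apx:path}

Define
\[
U=\sum_a\Bigl(\sum_t\xi_t(a)^2\Bigr)^{1/2}+\sum_v\sum_{b\in v}\Bigl(\sum_t\zeta_t^v(b)\Bigr)^{1/2}.
\]

\begin{lemma}
\label{lem:path}
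On every run of \UpTree{} and for every $q\in\cP$,
\[
\sum_aq(a)\sum_t\bigl(X_t(a)+12Lh_t(a)\bigr)-\sum_tY_t\ \lesssim\ L\sqrt{\Lambda\log T}\;U+LK(H\Lambda+\log T).
\]
\end{lemma}

\begin{proof}
We add four inequalities.

\paragraph{Advocates.}
As a function of the advocate's output $u$, the estimate $\alpha_t^D$ equals
\[
s_t^Dc_t^D\ip{w_t^v}{y_t}+c_t^D\ip{s_t^D(\one-w_t^v)\circ y_t}{u}.
\]
This is a term independent of $u$ minus the advocate's loss. By Proposition~\ref{prop:mask},
\[
\sum_ts_t^Dc_t^D\ip{w_t^v\vee w_t^{\star v}}{y_t}\le\sum_t(\alpha_t^D+68Ld_t^D)+64L\Lambda|v| .
\]
Sum over $D\ni a$ and use $\sum_{v\ni a}|v|\le2^{H+1}\le4K$. For every $a$, we get
\begin{equation}
\label{eq:adv}
\sum_t\bigl(X_t(a)+12Lh_t(a)\bigr)\le\sum_tg_t(a)+256L\Lambda K .
\end{equation}

\paragraph{Choice of Actions.}
Let $\Psi_t(p)=-\sum_a\gamma_t(a)\log p(a)$, which is nonnegative and nondecreasing in $t$. Let $\Omega_t$ be the optimal value in \eqref{eq:ftrl}. Then $\Omega_1\le0$ and $\Omega_{T+1}\ge\sum_t\ip{g_t}{q}-\Psi_{T+1}(q)$. By first-order optimality, the objective in \eqref{eq:ftrl} at any $p\in\cP$ is at most $\Omega_t$ minus the Bregman divergence of $\Psi_t$ between $p$ and $p_t$. Writing $p(a)=xp_t(a)$ in each coordinate gives
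\[
\Omega_{t+1}-\Omega_t-\ip{g_t}{p_t}\le\sum_a\sup_{x>0}\bigl\{p_t(a)g_t(a)(x-1)-\gamma_t(a)(x-1-\log x)\bigr\}.
\]
Since $|\alpha_t^D|\le4Lc_t^D$, $d_t^D\le c_t^D$ and $h_t(a)\le\kappa_t(a)$, we have $p_t(a)|g_t(a)|\le84L\xi_t(a)$. So $\theta=p_t(a)g_t(a)/\gamma_t(a)$ satisfies $|\theta|\le1/2$. The supremum equals $\gamma_t(a)(-\theta-\log(1-\theta))$, which is at most
\[
\gamma_t(a)\theta^2\le84L\sqrt{\log T}\,\frac{\xi_t(a)^2}{(\sum_{t'\le t}\xi_{t'}(a)^2)^{1/2}} .
\]
Here we used $\xi_t(a)^2\le16\le64\log T$. The sum of these fractions over $t$ is at most $2(\sum_t\xi_t(a)^2)^{1/2}$. Moreover, $\Psi_{T+1}(q)\le2\log T\sum_a\gamma_{T+1}(a)$. Hence
\begin{equation}
\label{eq:master}
\sum_t\ip{q-p_t}{g_t}\le84L\bigl(16K\log T+4\sqrt{\log T}\;U\bigr).
\end{equation}

\paragraph{Referees.}
Let $C$ be the child of $v$ that contains $a_t$. Then
\[
p_t(C)\alpha_t^C+p_t(C')\alpha_t^{C'}=z_t^v\ip{u_t^C-u_t^{C'}}{y_t}+z_t^v\ip{(u_t^{C'}-u_t^C)\circ y_t}{w_t^v}.
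\]
The last term is the referee's loss. Replacing $w_t^v$ by $w_t^{\star v}$ gives the contribution of the children of $v$ to $Y_t$. By Proposition~\ref{prop:mask} and $\sum_v|v|\le KH$,
\begin{equation}
\label{eq:ref}
\sum_t\ip{p_t}{g_t}\le\sum_tY_t+64L\Lambda KH+68L\,\Sigma,
\end{equation}
where
\[
\Sigma=\sum_t\Bigl(\sum_v\bar d_t^v+\sum_Dp_t(D)d_t^D+\sum_ap_t(a)h_t(a)\Bigr).
\]

\paragraph{Charges.}
Apply Lemma~\ref{lem:counter} to each counter separately, with $\theta_t$ the coefficient of its charge in $\Sigma$. For the additional counter of $a$, the product of $\theta_t$ and the input is $\xi_t(a)$. For the counter of $b$ in any of the three learners at $v$, this product is $z_t^v$, and the counter is fed only when $b\in\{a_t,b_t^v\}$. Therefore
\begin{equation}
\label{eq:charges}
\Sigma\le3\sqrt{12\Lambda\log T}\;U .
\end{equation}
Average \eqref{eq:adv} over $a\sim q$ and combine it with \eqref{eq:master}, \eqref{eq:ref} and \eqref{eq:charges}.
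\end{proof}

\subsection{Unknown Affected Variables: Proof of Theorem~\ref{thm:main}}
\label{apx:main}

For a comparator $a^*$, let $q=(1-1/T)\mathbf e_{a^*}+\one/(KT)\in\cP$. By \eqref{eq:range} and Lemma~\ref{lem:bias},
\begin{equation}
\label{eq:start}
\sum_t\bigl(r_t^{a^*}-\ip{p_t}{r_t}\bigr)\le\sum_aq(a)\sum_t\E_tX_t(a)+2L+(H+1)\cE .
\end{equation}
Let $\nu(a)=\sum_t\nu_t(a)$ and $P(a)=\sum_tp_t(a)$. We will use
\begin{equation}
\label{eq:self}
\nu(a)\le P(a)\quad\text{for all }a,\qquad\nu(a^\circ)\le\sum_{a\ne a^\circ}P(a).
\end{equation}

\paragraph{Proof of (i).}
Take expectations in \eqref{eq:start} and in Lemma~\ref{lem:path}. Since $h_t(a)\ge0$ and $\E_tY_t\le H\varepsilon_t$,
\[
\PReg_T\lesssim L\sqrt{\Lambda\log T}\;\E[U]+LK(H\Lambda+\log T)+H\,\E[\cE].
\]
Each action lies in at most $H$ internal nodes, and $\E P(a)=\E N^a$. Jensen's inequality, Lemma~\ref{lem:moments} and \eqref{eq:self} give
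\[
\E[U]\le(\sqrt{20}+H)\sum_a\sqrt{\E\nu(a)}\le2(\sqrt{20}+H)\sum_{a\ne a^\circ}\sqrt{\E N^a},
\]
which proves (i).

\paragraph{Proof of (ii).}
We use three groups of events. First, apply Lemma~\ref{lem:chernoff} to $\zeta_t^v(b)$, to $\xi_t(a)^2/16$, and to $\one\{a_t=a\}$. Except with probability $K(H+2)e^{-\Lambda}$, for all $a$, $v$ and $b\in v$,
\begin{equation}
\label{eq:ev1}
\sum_t\zeta_t^v(b)\le2\nu(b)+\Lambda,\qquad
\sum_t\xi_t(a)^2\le40\nu(a)+16\Lambda,\qquad
P(a)\le2N^a+2\Lambda .
\end{equation}
Let $W=\sum_a\sqrt{\nu(a)+\Lambda}$. On this event $U\lesssim HW$, and by \eqref{eq:self}, $W\lesssim\sum_{a\ne a^\circ}\sqrt{N^a+\Lambda}$.

Second, we have $|X_t(a)|\le4LR_t(a)$. Apply Lemma~\ref{lem:conc} with $B=4L$ and $\sigma_t^2=5(1/p_t(a)-1)$, so that $R_t(a)+\sigma_t=\kappa_t(a)$. Choose $S=1+\sum_th_t(a)/\Lambda$, the final value of the additional counter of $a$. Counters never decrease, so $\varphi_S(\kappa_t(a))\le h_t(a)$. Except with probability $4KTe^{-\Lambda}$, for all $a$,
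\begin{equation}
\label{eq:ev2}
\sum_t\E_tX_t(a)\le\sum_t\bigl(X_t(a)+12Lh_t(a)\bigr)+8L\Lambda .
\end{equation}

Third, we control $Y_t$ and the draw of $a_t$. Let
\[
F_t=\sum_{b\ne a_t}p_t(b)\ip{\ws(a_t,b)}{\mu_t^{a_t}-\mu_t^b},\qquad Z_t=\sum_vz_t^v\le H .
\]
By antisymmetry $\E_tF_t=0$, and by the definition of $\varepsilon_t$,
\begin{equation}
\label{eq:F}
\ip{p_t}{r_t}-r_t^{a_t}\le-F_t+\varepsilon_t .
\end{equation}
The siblings of the nodes on the path of $a_t$ partition $\cA\setminus\{a_t\}$. So $1-p_t(a_t)\le Z_t$ and $|F_t|\le2LZ_t$. The two children of $v$ contribute $z_t^v\ip{(\one-w_t^{\star v})\circ(u_t^C-u_t^{C'})}{y_t}$ to $Y_t$, so $|Y_t|\le2LZ_t$ as well. Moreover,
\[
Z_t^2\le H\sum_v(z_t^v)^2=\frac H2\sum_v\sum_{b\in v}\zeta_t^v(b),
\qquad\text{and thus}\qquad
\E_tZ_t^2\le\sigma_t^2:=H^2\sum_a\nu_t(a)\le H^2 .
\]
Let $J=\sum_t(Z_t+\sigma_t)^2\le4H^2T$. Apply Lemma~\ref{lem:conc} to $F_t-Y_t$, with $B=4L$ and $S=\max\{1,\sqrt{J/\Lambda}\}\le T^6$. Except with probability $4Te^{-\Lambda}$,
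\begin{equation}
\label{eq:ev3}
\sum_t(Y_t-F_t)\le H\cE+4L\bigl(2\Lambda+3\sqrt{\Lambda J}\bigr).
\end{equation}
On the event \eqref{eq:ev1}, we have $J\le H^2\sum_a(4\nu(a)+\Lambda)\le4H^2W^2$.

The total failure probability is at most $8KTe^{-\Lambda}\le\delta$, and none of the events depends on $a^*$. Combining \eqref{eq:start}, \eqref{eq:F}, \eqref{eq:ev2}, Lemma~\ref{lem:path} and \eqref{eq:ev3} gives
\[
\Reg_T\lesssim GW+LK(H\Lambda+\log T)+H\cE .
\]
Since $W\ge K\sqrt\Lambda$ and $\Lambda\ge\log T$, the first term absorbs the second. The bound on $W$ completes the proof. \qed

\subsection{Proofs of Corollaries~\ref{cor:adv} and~\ref{cor:gap}}

For Corollary~\ref{cor:adv}, suppose first that $T\ge K\max\{\Lambda,\log T\}$. By Cauchy--Schwarz, both sums over $a$ in Theorem~\ref{thm:main} are at most $\sqrt{2KT}$. Also $K\Lambda\le\sqrt{KT\Lambda}$ and $K\log T\le\sqrt{KT\log T}$, so the claims follow. For smaller $T$, \eqref{eq:range} gives $\Reg_T\le2LT+\cE\lesssim G\sqrt{KT}+\cE$.

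For Corollary~\ref{cor:gap}, the definition of $\cC$ gives
\[
\sum_{a\ne a^\circ}\Delta^aN^a\le\sum_t(r_t^{a^\circ}-r_t^{a_t})+\cC .
\]
Let $R=\max\{\PReg_T,0\}$. By Cauchy--Schwarz, $\sum_{a\ne a^\circ}\sqrt{\E N^a}\le\sqrt{\Gamma R}+\sqrt{\Gamma\,\E[\cC]}$. Insert this in Theorem~\ref{thm:main}(i), and use the fact that $R\le A\sqrt R+B$ implies $R\le A^2+2B$. This proves the first claim. The second follows in the same way from Theorem~\ref{thm:main}(ii), without expectations. If $\cC=\cE=0$, then $\Delta^a\le2L$ by \eqref{eq:range}. So $LK\le4L^2\Gamma$, and $G^2\Gamma$ absorbs the remaining term. \qed

\section{Lower Bounds}

\subsection{Fixed Actions: Proof of Proposition~\ref{prop:lower}}

Consider $K$ Bernoulli actions, one with mean $1/2+\epsilon$ and the others with mean $1/2$. The proof of \citet[Theorem~A.2]{ACFS02} shows that for every algorithm, some position of the better action gives pseudo-regret at least
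\[
\epsilon T\Bigl(1-\frac1K-\frac12\sqrt{-\frac TK\log(1-4\epsilon^2)}\Bigr).
\]
For $\epsilon\le\epsilon_0:=\frac14\sqrt{K/T}$, this is at least $\epsilon T/5$.

We embed this problem in two ways, both with $\cV^a=\{1,\dots,L\}$ for all $a$. In both, the payoff vector carries the same information as the Bernoulli reward.
\begin{enumerate}
\item Let the first $L$ payoffs equal the Bernoulli reward and the others be zero, and take $\epsilon=\epsilon_0$. Then $\cE=0$ and $\PReg_T\ge L\sqrt{KT}/20$.
\item Let all $m$ payoffs equal the Bernoulli reward, and take $\epsilon=\min\{\epsilon_0,E/(mT)\}$. Then $\cE\le E$ and $\PReg_T\ge\min\{E,m\sqrt{KT}\}/20$.
\end{enumerate}
The larger of these two bounds is at least their average, which proves the claim. \qed

\subsection{Experts: Proof of Theorem~\ref{thm:experts}(iii)}

\paragraph{Construction.}
Let $\tau=\lfloor T/K\rfloor\ge K$, $n_0=\lceil4\tau/K\rceil$, and $\epsilon=1/(2\sqrt{n_0})$. Then $n_0\le5\tau/K\le\tau/2$. The game has $K$ phases of $\tau$ rounds, and all payoffs are zero in any remaining rounds. Index phases, actions and experts by residues modulo $K$. In phase $x$, expert $k$ recommends action $k+x$.

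Form $16K$ disjoint blocks of $L$ variables, and set the other variables to zero. The variables in a block always have the same payoff. Under the baseline, the blocks are independent $\mathrm{Bernoulli}(1/2)$ variables. Draw each $\cV^a$ independently and uniformly among the blocks.

In environment $k$, all actions follow the baseline, with one exception. During phase $x$, as long as action $a=k+x$ has been taken fewer than $n_0$ times in that phase, its block $\cV^a$ has mean $1/2+\epsilon$. Thus $\cE=0$. Let $\mathbb P_k$ be the resulting law, averaged over the sets $\cV^a$. Let $\mathbb P_\varnothing$ be the law when all actions always follow the baseline.

\paragraph{The Environments Are Close.}
Generate in advance a list of $\tau$ payoff vectors for each phase and action. The $j$th use of that action in that phase reveals the $j$th entry. Under $\mathbb P_k$, only $K$ lists differ from the baseline, and only in their first $n_0$ entries. These lists belong to distinct actions, so they are independent.

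The likelihood ratio of one such list is an average of $16K$ terms, one for each block. Under $\mathbb P_\varnothing$ the terms are independent, with mean $1$ and second moment $(1+4\epsilon^2)^{n_0}\le e$. The average therefore has second moment at most $1+1/(8K)$. It follows that
\[
\chi^2(\mathbb P_k\,\|\,\mathbb P_\varnothing)\le e^{1/8}-1,
\qquad
\mathrm{TV}(\mathbb P_k,\mathbb P_\varnothing)\le\tfrac12\sqrt{e^{1/8}-1}<\tfrac14 .
\]
The interaction is the same function of the lists and the learner's randomness under both laws, so the bound applies to it too.

\paragraph{Conclusion.}
Let $\omega_k\in[0,1]$ be the fraction of phases $x$ in which action $k+x$ is taken at least $n_0$ times. In each phase, at most $\tau/n_0\le K/4$ actions are taken this often. Hence $\sum_k\omega_k\le K/4$, and some $k$ has $\E_\varnothing\omega_k\le1/4$. For this $k$, we get $\E_k\omega_k\le1/2$.

In environment $k$, expert $k$ recommends an optimal action in every round. Each phase not counted by $\omega_k$ contributes regret at least $\epsilon L(\tau-n_0)\ge\epsilon L\tau/2$. Using $K\tau\ge T/2$, the expected regret to expert $k$ is at least
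\[
\frac{\epsilon LK\tau}4=\frac{LK\tau}{8\sqrt{n_0}}\ge\frac{LK}8\sqrt{\frac{K\tau}5}\ge\frac{LK\sqrt T}{26}.
\]
Some fixed realization of the sets $\cV^a$ attains at least this average. \qed

\section{Contextual Uplifting Bandits}
\label{apx:context}

We prove Theorem~\ref{thm:experts}(ii) and then specialize the argument to part (i). If $K\log n>T/4$, both follow from \eqref{eq:range}. Otherwise, set
\[
\Lambda=\log(emK^2),\qquad S_0=\sqrt{T/\Lambda},\qquad\rho=\sqrt{K\log(n)/T}\le\tfrac12,\qquad\eta=\frac{\rho}{72LK}.
\]

\paragraph{Algorithm.}
Run one referee, and one advocate for each expert, all on the ground set $\cA$. Let $q_t(k)\propto\exp(\eta\sum_{t'<t}g_{t'}(k))$ and
\[
p_t(a)=(1-\rho)\sum_{k:\pi_t(k)=a}q_t(k)+\frac\rho K .
\]
Draw $a_t$ and a ghost $b_t$ independently from $p_t$, and define
\[
s_t^k=\one\{\pi_t(k)=a_t\}-\one\{\pi_t(k)=b_t\},\qquad c_t^k=|s_t^k|/p_t(\pi_t(k)).
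\]
If $a_t\ne b_t$, query the referee and the advocates with $s_t^k\ne0$ at $\{a_t,b_t\}$, obtaining $w_t$ and $u_t^k$. Give each of these advocates weight $c_t^k$ and direction $-s_t^k(\one-w_t)\circ y_t$, and let $d_t^k$ be its charge. Give the referee weight $2$ and direction
\[
\ell_t=\frac12\sum_kq_t(k)s_t^kc_t^k\,(\one-u_t^k)\circ y_t .
\]
This lies in $[-1,1]^m$, because the sum of $q_t(k)c_t^k$ over the experts of either sign is at most $2$. Finally, set
\[
g_t(k)=s_t^kc_t^k\ip{w_t\vee u_t^k}{y_t}+68Ld_t^k,
\]
with $g_t(k)=d_t^k=0$ when $s_t^k=0$.

\paragraph{Analysis.}
Write $\ws_t=\ws(a_t,b_t)$. Note that
\begin{equation}
\label{eq:var}
\E_t\sum_kq_t(k)(c_t^k)^2\le\sum_k\frac{2q_t(k)}{p_t(\pi_t(k))}\le4K .
\end{equation}
Fix an expert $k$. Proposition~\ref{prop:mask}, applied to its advocate, gives
\[
\sum_ts_t^kc_t^k\ip{w_t\vee\ws_t}{y_t}\le\sum_tg_t(k)+64L\Lambda KS_0 .
\]
By \eqref{eq:pair} and \eqref{eq:join}, the expectation of the left side is at least the expected regret to $k$ minus $\E[\cE]$.

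Next, $|g_t(k)|\le72Lc_t^k\le1/\eta$ for all experts. The usual potential argument for exponential weights, based on $e^x\le1+x+x^2$ for $|x|\le1$, gives
\[
\sum_t\bigl(g_t(k)-\ip{q_t}{g_t}\bigr)\le\frac{\log n}\eta+\eta\sum_t\sum_{k'}q_t(k')g_t(k')^2 .
\]
By \eqref{eq:var}, the expectation of the right side is at most $360L\sqrt{KT\log n}$.

Finally, apply Proposition~\ref{prop:mask} to the referee, and bound every charge by $c^2/S_0$. This gives
\[
\sum_t\ip{q_t}{g_t}\le\sum_{t,k'}q_t(k')s_t^{k'}c_t^{k'}\ip{\ws_t\vee u_t^{k'}}{y_t}
+64L\Lambda KS_0+\frac{68L}{S_0}\sum_t\Bigl(4+\sum_{k'}q_t(k')(c_t^{k'})^2\Bigr).
\]
By \eqref{eq:pair}, \eqref{eq:join} and \eqref{eq:range}, the contribution of round $t$ to the first sum on the right has conditional expectation at most
\[
\sum_{k'}q_t(k')r_t^{\pi_t(k')}-\ip{p_t}{r_t}+\varepsilon_t\le2\rho L+2\varepsilon_t .
\]
Adding the three inequalities and using \eqref{eq:var} again, we obtain
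\[
\PReg_T\lesssim L\Lambda KS_0+\frac{LKT}{S_0}+L\sqrt{KT\log n}+\E[\cE].
\]
With our choice of $S_0$, this proves (ii).

If the sets $\cV^a$ are known, replace every mask learner by $\ws$ and every charge by zero. The terms involving $S_0$ disappear, which proves (i). Taking the $K$ constant experts proves Proposition~\ref{prop:known}. \qed

\end{document}
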